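# The dimension-free complexity of distributed greedy block coordinate descent for $l_1$ regularized classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahajan, Keerthi and Sundararajan proved that their distributed block coordinate descent (DBCD) method converges, and that it does so linearly when the loss is strongly convex. They left its iteration complexity open, in particular the effect of the number of nodes $P$. We answer this question for the greedy version of the method. For every smooth convex loss we give a bound that does not involve the number of features. It has the form $\varepsilon^{-O(P)}$ for accuracy $\varepsilon$, and we show that the exponent has the right order: there are problems on which the method needs $\varepsilon^{-\Omega(P)}$ iterations. We then add a cheap pruning step. One rule for invoking it gives an $O(1/\varepsilon)$ bound, which is optimal for well-conditioned local models. A second rule gives linear convergence under quadratic growth. Both bounds are free of the number of features and polynomial in $P$.

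**Keywords:** Distributed learning, $l_1$ regularization, greedy coordinate descent, iteration complexity

## 1. Introduction

When a sparse linear classifier is trained on a cluster with the features split among the nodes, each iteration requires a round of communication. The number of iterations then largely decides the training time. Mahajan et al. (2014) designed DBCD for this setting. In its greedy version, DBCD-S, each node picks its most promising variables and optimizes them jointly, and a line search combines the results.

The appeal of greedy selection is that irrelevant features should cost no iterations. Theorem 1 of Mahajan et al. does not show this. It gives no rate without strong convexity, which fails whenever features outnumber examples. Its proof also credits the selected variables with only a $1/m$ share of the available progress, where $m$ is the number of features. *Here we determine what DBCD-S guarantees independently of $m$, and we show how to improve that guarantee to the optimal one.*

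Section 2 states the algorithm and our contributions. Section 3 reviews related work and Section 4 explains the main ideas. Section 5 gives the upper bound and Section 6 the matching lower bound. Section 7 presents the method with pruning, and Section 8 concludes. Proofs are in the appendix.

## 2. The generic algorithm

**Problem formulation.** We consider
$$\min_{w\in\mathbb R^m}F(w)=f(w)+u(w),\qquad f(w)=\frac1n\sum_{i=1}^n\ell(x_i^Tw;c_i),\qquad u(w)=\lambda\|w\|_1. \tag{1}$$
Here $\lambda>0$, $c_i\in\{1,-1\}$, and each $\ell(\cdot;c)$ is nonnegative and convex with a Lipschitz derivative. The features are partitioned into sets $B_1,\dots,B_P$, one per node. We write $g=\nabla f(w)$, $F^*$ for the optimal value and $W^*$ for the solution set. Unmarked norms are Euclidean.

**Algorithm 1 (DBCD-S).** Choose $w^0$ and a working set size $\tau$. For $t=0,1,\dots$:

- (a) Each node $p$ greedily selects a set $S_p^t\subset B_p$ of $\min\{\tau,|B_p|\}$ variables.
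- (b) It approximately minimizes $f_p^t+u$ over these variables, where $f_p^t$ is a local model of $f$. The resulting changes form a direction $d^t$.
- (c) A line search gives $\alpha^t$, and $w^{t+1}=w^t+\alpha^td^t$.
- (d) The classifier outputs are updated with one AllReduce.

Let $E_t=F(w^t)-F^*$. For $0<\varepsilon<E_0$, let $T(\varepsilon)$ be the first $t$ with $E_t\le\varepsilon$.

**Contributions.**

1. We bound $T(\varepsilon)$ for Algorithm 1 independently of $m$ and without strong convexity (Theorem 1). The bound also covers a fixed number of inner coordinate cycles, which the earlier theorem does not.
2. We show that its exponent, of order $P$, is sharp (Theorem 2).
3. We show that pruning removes the exponential dependence on $P$ and gives $m$-free $O(1/\varepsilon)$ and $O(\log(1/\varepsilon))$ bounds (Theorem 3).

## 3. Related work

**Gauss–Southwell-$q$ methods.** Tseng and Yun (2009) proved convergence for this selection rule, and local linear convergence under an error bound. Mahajan et al. reduce DBCD to that theory. Nutini et al. (2015) gave an explicit contraction factor for one variable per iteration; it depends on $m$. Nutini et al. (2022) analyzed greedy block rules for smooth problems using norms adapted to the rule.

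**Dimension-free sequential methods.** The closest positive result is due to Karimireddy et al. (2019). They obtain $m$-free $O(1/t)$ and linear rates when one variable is changed per iteration and steps are truncated at zero. Their proof charges each unproductive step, which zeroes a variable, to an earlier productive one. A damped step does not zero variables, so this argument does not apply to DBCD. Song et al. (2017) use steepest descent in the $l_1$ norm, which does not limit the number of variables changed.

**Parallel and distributed methods.** Scherrer et al. (2012) state an $O(1/t)$ rate for a thread-greedy method. It selects by step length, takes unit steps, and needs weak correlation between blocks. Smith et al. (2015) and Lee and Wright (2019) give rates for inexact local or quadratic models, but all variables are optimized in each iteration.

**Removing variables.** Our pruning step follows the drop steps of Lacoste-Julien and Jaggi (2015), the backward steps of Zhang (2011) and the truncation of Karimireddy et al. The count in Theorem 3(b) is a block version of the last authors' argument. We know of no earlier lower bound like Theorem 2.

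## 4. Motivation

This section is informal. Lemma 2 in the appendix splits the gap $E_t$ into two parts. The first is recovered by moving toward a solution, and greedy selection handles it as in smooth problems. The second is recovered by deleting small nonzero weights. It can be spread thinly over the whole support.

After $t$ iterations a node may hold $t\tau$ nonzero weights, and the line search may shorten steps by a factor of order $P$. An iteration then recovers a fraction of only about $1/(Pt)$ of the gap. Meanwhile the other nodes, having nothing useful to do, keep creating small weights. One of them can become the next bottleneck, with a support twice as large. Repeating this yields a gap of order $t^{-\Theta(1/P)}$. To stop it, small weights must be deleted outright, outside the damped step.

## 5. Analysis of the DBCD method

### 5.1 Function approximation

We use the following condition from Mahajan et al.

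**P1.** As a function of the variables in $S_p^t$, the model $f_p^t$ is $\mu$-strongly convex and has an $M$-Lipschitz gradient. At $w^t$ this gradient agrees with that of $f$.

Their second condition, P2, is not needed. The main example is the *proximal-Jacobi* model: $f$ with the other nodes' variables fixed, plus $\frac\mu2\|w_{B_p}-w^t_{B_p}\|^2$.

We take $M$ large enough to also bound the curvature of $f$ on any $\tau$ variables of one node. Let $L\in[M,PM]$ satisfy
$$f(w+d)\le f(w)+\nabla f(w)^Td+\tfrac L2\|d\|^2 \tag{2}$$
for all $w$ and all $d$ with at most $\tau$ nonzeros per node. By Jensen's inequality, $L=PM$ always works.

The local problem is solved in one of two ways.

- **S1** (the stopping rule of Mahajan et al.). For some $\xi\in\partial u(w^t+d^t)$, we have $|\nabla_jf_p^t(w^t+d^t)+\xi_j|\le\frac\mu2|d_j^t|$ for all $j\in S_p^t$. In this case put $\eta=4/9$.
- **S2.** One or more cycles of exact coordinate minimization are run from $w^t$. In this case put $\eta=1/(2\tau)$.

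### 5.2 Variable selection

For $h>0$ define
$$a_j(h)=\max_{x\in\mathbb R}\Big\{-g_jx-\tfrac h2x^2-\lambda|w_j+x|+\lambda|w_j|\Big\}. \tag{3}$$
The *score* of variable $j$ is $a_j=a_j(h_j)$. In DBCD-S, $h_j$ is the diagonal Hessian entry at $w^t$ plus a constant $\nu>0$. We only need $h_j\in[\underline h,M]$ for some $\underline h>0$.

Each node selects its $\tau$ highest scores. Let $A_p$ be their sum and $A=\sum_pA_p$.

### 5.3 Line search

Fix $\beta,\sigma\in(0,1)$ and let $\Delta^t=g^Td^t+u(w^t+d^t)-u(w^t)$. The step $\alpha^t$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
$$F(w^t+\alpha d^t)\le F(w^t)+\sigma\alpha\Delta^t. \tag{4}$$
The constant governing progress is
$$\gamma=\sigma\beta(1-\sigma)\,\eta\,\frac{\underline h\,\mu}{ML}.$$
For fixed $\tau,\beta,\sigma,M/\mu$ and $M/\underline h$, we have $1/\gamma=O(P)$.

### 5.4 Convergence

Distances are measured in the norm
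$$\|e\|_\tau^2=\sum_p\Big(\|e_{B_p}\|^2+\frac1\tau\|e_{B_p}\|_1^2\Big)\le2\|e\|_1^2 .$$
This is a per-node analogue of the $k$-support norm of Argyriou et al. (2012). Let $R(w)$ be the distance from $w$ to $W^*$ in this norm, and let $R$ be its maximum on the level set $\{F\le F(w^0)\}$. On that set $\lambda\|w\|_1\le F(w^0)$, so $R\le3F(w^0)/\lambda$ whatever the value of $m$.

Let $k_t$ be the least integer such that $w^t$ has at most $k_t\tau$ nonzeros in every node. Then $k_t\le k_0+t$. Put
$$D(\varepsilon)=k_0+2MR^2/\varepsilon .$$
We say that $F$ has *quadratic growth* with constant $\vartheta>0$ if $F(w)-F^*\ge\frac\vartheta2R(w)^2$ on the level set.

**Theorem 1.** *Suppose Algorithm 1 uses models satisfying P1, local solves S1 or S2, and the rules of Sections 5.2 and 5.3. Then it is well defined, and whenever $E_t>0$,*
$$E_{t+1}\le\Big(1-\frac{\gamma}{2k_t+4MR(w^t)^2/E_t}\Big)E_t. \tag{5}$$

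*(a) For every loss in (1),*
$$T(\varepsilon)\le\Big\lceil D(\varepsilon)\,(E_0/\varepsilon)^{2/\gamma}\Big\rceil. \tag{6}$$
*In particular, every accumulation point solves (1).*

*(b) Under quadratic growth, $E_{t+1}\le\big(1-\gamma/(2k_t+8M/\vartheta)\big)E_t$ for all $t$. Hence $E_t$ converges Q-linearly, and $w^t$ converges R-linearly to a solution.*

Strong convexity implies quadratic growth, so Theorem 1 contains the greedy case of the theorem of Mahajan et al. The contraction factor is now explicit, and the current support size takes the place of $m$. We do not treat their Gauss–Seidel scheme, which cannot have an $m$-free bound because it may need a full sweep to reach one relevant feature.

Quadratic growth holds for least squares and logistic loss with any data matrix (see Drusvyatskiy and Lewis, 2018). Its constant need not involve $m$, as the following example shows.

**Example.** Take least squares with data matrix $X$, whose columns have mean square one. Let $w^*\in W^*$, $g^*=\nabla f(w^*)$ and $I=\{j:|g_j^*|>\lambda-\delta\}$ for some $\delta>0$. Suppose that each node holds at most $s$ members of $I$, and that $X_I^TX_I/n$ has smallest eigenvalue at least $\zeta\in(0,1]$. With $e=w-w^*$,
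$$E:=F(w)-F^*=\|Xe\|^2/(2n)+\sum_j(\lambda|w_j|+g_j^*w_j).$$
Thus $\|e_{I^c}\|_1\le E/\delta$ and $\sqrt\zeta\,\|e_I\|\le\sqrt{2E}+E/\delta$. It follows that $1/\vartheta=O\big((1+s/\tau)(1+E_0/\delta^2)/\zeta\big)$.

## 6. Worst-case evaluation

One might expect the factor $(E_0/\varepsilon)^{O(P)}$ in (6) to be an artifact of the proof. It is not.

**Theorem 2.** *There are absolute constants $c>0$ and $P_0$ with the following property. Run Algorithm 1 with $\tau=1$, the proximal-Jacobi model, exact local solves, $\mu=\nu$, $\beta=1/2$ and $\sigma=0.01$. For all integers $P\ge P_0$ and $\Lambda\ge16$, there are an instance of (1) with $\underline h=\mu$ and $M=2\mu$, and a starting point with $k_0=1$, such that for $\varepsilon=E_0/\Lambda$,*
$$D(\varepsilon)\le(P\Lambda)^{10}\qquad\text{and}\qquad T(\varepsilon)\ge D(\varepsilon)\,(E_0/\varepsilon)^{cP}.$$
*This holds however ties are broken.*

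For these settings, Theorems 1 and 2 identify the worst-case $m$-free complexity as
$$D(\varepsilon)\,(E_0/\varepsilon)^{\Theta(P)}.$$

Taking $\Lambda=16$ shows that a constant reduction of the gap can need $2^{\Omega(P)}$ iterations while $D$ is polynomial in $P$. Taking $\Lambda\ge P$ gives $T(\varepsilon)\ge D(\varepsilon)^{cP/20}$. So for large $P$ there is no $m$-free $O(1/\varepsilon)$ bound, even with a constant that depends arbitrarily on $P$.

The instance uses a Huberized hinge loss for one label and the squared loss for the other. We make no attempt to optimize $c$ or $P_0$.

## 7. Recommended algorithm

Call variable $j$ *droppable* if
$$w_j\ne0\qquad\text{and}\qquad\pi_j:=g_jw_j+\lambda|w_j|\ge Lw_j^2 .$$
In a *pruning step*, each node sets to zero its $\tau$ droppable variables with the largest $\pi_j$, or all of them if it has fewer. Let $\Pi$ be the sum of $\pi_j$ over these variables. By (2), the step lowers $F$ by at least $\Pi/2$, so it needs no line search.

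**Algorithm 2 (DBCD-S with pruning).** Fix one of the following tests and apply it in every iteration.

- *Value test.* Compute the step of Algorithm 1. Take it if it lowers $F$ by at least $8\Pi$. Otherwise take a pruning step instead.
- *Count test.* If some node has more than $\tau$ droppable variables, take a pruning step. Otherwise take the step of Algorithm 1.

An iteration still changes at most $\tau$ variables per node. It uses at most two AllReduce operations on the outputs, plus scalars. The only new input is $L$.

**Theorem 3.** *Assume the hypotheses of Theorem 1.*

*(a) With the value test, for every loss in (1),*
$$T(\varepsilon)=O\Big(\frac{LR^2}{\gamma\varepsilon}+k_0\sqrt{E_0/\varepsilon}\Big),$$
*where the implied constant is absolute.*

*(b) With the count test and quadratic growth,*
$$T(\varepsilon)\le Pk_0+(P+1)\Big\lceil\frac{2+8L/\vartheta}{\gamma}\,\ln\frac{E_0}\varepsilon\Big\rceil .$$

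Suppose $w^0=0$, S1 is used, and $L/\mu$ and $M/\underline h$ are bounded. Then part (a) gives $O(LR^2/\varepsilon)$. This is optimal among all methods that change at most $\tau$ variables per node per iteration, by the usual sparsity argument (Jaggi, 2013).

To see this, take $f(w)=\frac12\|w-(1+\lambda)\mathbf 1\|^2$ with $|B_p|=2\tau T$. Then $w^*=\mathbf 1$, $E_0=m/2$ and $R^2\le(1+2T)m$. After $T$ iterations at least half the variables are still zero, so $E_T\ge m/4\ge R^2/(12T)$.

## 8. Conclusion

Distributed greedy selection has a convergence rate that is independent of the number of features, but the exponent of that rate is $\Theta(1/P)$ in the worst case. Deleting small weights outside the line search restores the $O(1/t)$ and linear rates. Two questions remain. One is whether the unmodified method has a better exponent for the least squares or logistic loss alone. The other is whether a single pruning rule can achieve both bounds of Theorem 3.

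## Appendix A. Proof of Theorem 1

We use two facts about (3).

**(F1)** If $h\le h'$, then $\frac h{h'}a_j(h)\le a_j(h')\le a_j(h)$. For the first inequality, scale the maximizer by $h/h'$ and use convexity.

**(F2)** The quantity $\sqrt{2h\,a_j(h)}$ is 1-Lipschitz in $g_j$. Indeed, let $x$ be the maximizer. Strong concavity gives $hx^2/2\le a_j(h)$. It also shows that changing $g_j$ by $\delta$ raises $a_j(h)$ by at most $|\delta||x|+\delta^2/(2h)$.

**Lemma 1.** *A step of Algorithm 1 satisfies $-\Delta^t\ge\frac\mu2\|d^t\|^2$ and lowers $F$ by at least $\gamma A$.*

*Proof.* Fix a node and restrict all vectors to its selected variables. Let $\hat f$ be its model, $d$ its direction and $\Delta_p$ its share of $\Delta^t$. We claim that
$$-\Delta_p\ge\tfrac\mu2\|d\|^2,\qquad-\Delta_p\ge\eta\sum_ja_j(M). \tag{7}$$

*Case S1.* Put $v=\nabla\hat f(w+d)-g$ and $r=g+\xi$. Strong convexity and cocoercivity give $v^Td\ge\max\{\mu\|d\|^2,\|v\|^2/M\}$. The stopping rule gives $\|r+v\|\le\frac\mu2\|d\|\le\frac12\|v\|$. Hence
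$$-r^Td\ge\tfrac12v^Td,\qquad\|r\|^2\le\tfrac94\|v\|^2\le\tfrac{9M}2(-r^Td).$$
Let $b_j=\lambda|w_j|-\xi_jw_j\ge0$. Since $\lambda|w_j+d_j|=\xi_j(w_j+d_j)$, we have $-\Delta_p=-r^Td+\sum_jb_j$. Using $\lambda|w_j+x|\ge\xi_j(w_j+x)$ in (3) gives $a_j(M)\le r_j^2/(2M)+b_j$. Both parts of (7) follow.

*Case S2.* Let $G$ be the total decrease of $\hat f+u$. Strong convexity gives $-\Delta_p\ge G+\frac\mu2\|d\|^2$.

Let $w^{(0)}=w,w^{(1)},\dots$ be the points of the first cycle, numbering the variables in the order visited. Let $G_j$ be the decrease at step $j$. Exact minimization and smoothness give
$$G_j\ge\hat f(w^{(j-1)})-\hat f(w^{(j)})-\nabla\hat f(w^{(j)})^T(w^{(j-1)}-w^{(j)})\ge\frac{\|\nabla\hat f(w^{(j)})-\nabla\hat f(w^{(j-1)})\|^2}{2M}.$$
So the vector with entries $\nabla_j\hat f(w^{(j-1)})-g_j$ has norm at most $\sum_{i<\tau}\sqrt{2MG_i}\le\sqrt{2M(\tau-1)G}$.

Also, $G_j$ is at least the value of (3) with $h=M$ and gradient $\nabla_j\hat f(w^{(j-1)})$. By (F2) and the triangle inequality,
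$$\sum_ja_j(M)\le(1+\sqrt{\tau-1})^2G\le2\tau G.$$
This proves (7).

Summing (7) over the nodes and using (F1) gives $-\Delta^t\ge\frac\mu2\|d^t\|^2$ and $-\Delta^t\ge\eta(\underline h/M)A$. By (2) and convexity of $u$, for $\alpha\in[0,1]$,
$$F(w+\alpha d^t)-F(w)\le\alpha\Delta^t(1-\alpha L/\mu).$$
Thus (4) holds for $\alpha\le(1-\sigma)\mu/L$, so $\alpha^t\ge\beta(1-\sigma)\mu/L$. The decrease is at least $\sigma\alpha^t|\Delta^t|\ge\gamma A$. ∎

**Lemma 2.** *For any $w$, with $E=F(w)-F^*$,*
$$E\le\sum_{j:\,w_j\ne0}a_j+2R(w)\sqrt{MA}, \tag{8}$$
$$E\le\sum_{j\text{ droppable}}\min\{a_j,\pi_j\}+2R(w)\sqrt{LA}. \tag{9}$$

*Proof.* Let $w+e$ be a nearest solution. By convexity of $f$, we have $E\le\sum_j\Phi_j$, where $\Phi_j=-g_je_j-\lambda|w_j+e_j|+\lambda|w_j|$.

Let $x$ attain (3) with $h=h_j$. Then $\xi_j=-g_j-h_jx$ is a subgradient of $\lambda|\cdot|$ at $w_j+x$. With $b_j=\lambda|w_j|-\xi_jw_j\ge0$, we get $a_j=h_jx^2/2+b_j$ and
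$$\Phi_j\le b_j+h_jxe_j\le b_j+\sqrt{2Ma_j}\,|e_j|. \tag{10}$$
Here $b_j\le a_j$, and $b_j=0$ if $w_j=0$.

An unselected score in node $p$ is at most $A_p/\tau$. Therefore
$$\sum_j\sqrt{a_j}\,|e_j|\le\sum_p\sqrt{A_p}\big(\|e_{B_p}\|+\|e_{B_p}\|_1/\sqrt\tau\big)\le\sqrt{2A}\,\|e\|_\tau. \tag{11}$$
This proves (8).

For (9), let $w_j\ne0$ and $s=\pi_j/|w_j|=g_j\operatorname{sign}(w_j)+\lambda$.

- If $j$ is droppable, then $s>0$ and so $xw_j\le0$. Hence $b_j=\pi_j+h_jxw_j\le\pi_j$.
- Otherwise $s<L|w_j|$, and the trial step $-\operatorname{sign}(w_j)s/L$ does not cross zero. It shows that $a_j\ge s^2/(2L)$. Hence $\Phi_j\le|s||e_j|\le\sqrt{2La_j}\,|e_j|$.

Now sum these bounds, using (10), (11) and $M\le L$. ∎

*Proof of Theorem 1.* Any $\tau$ scores in node $p$ sum to at most $A_p$, so the sum in (8) is at most $k_tA$. Also $2R(w^t)\sqrt{MA}\le E_t/2+2MR(w^t)^2A/E_t$. Thus
$$E_t\le\big(2k_t+4MR(w^t)^2/E_t\big)A,$$
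and Lemma 1 gives (5).

For (a), write $D=D(\varepsilon)$. While $E_t>\varepsilon$, the denominator in (5) is at most $2(t+D)$. So if $T\le T(\varepsilon)$,
$$E_T\le E_0\exp\Big(-\frac\gamma2\sum_{t<T}\frac1{t+D}\Big)\le E_0\Big(\frac D{T+D}\Big)^{\gamma/2}.$$
This gives (6).

For (b), substitute $R(w^t)^2\le2E_t/\vartheta$ in (5), and note that $k_t\le\lceil\max_p|B_p|/\tau\rceil$. Finally, Lemma 1 and (4) give $\|w^{t+1}-w^t\|^2\le2E_t/(\sigma\mu)$, so the iterates converge R-linearly. ∎

## Appendix B. Proof of Theorem 2

We work with $\mu=\nu=1$ and rescale at the end. "For large $P$" means for $P$ above an absolute constant, uniformly in $\Lambda$.

The instance has three components. A scalar $z$ must fall for the gap to fall. Groups of small weights take turns holding $z$ up. An oscillation among $Q$ other nodes keeps the step size of order $1/P$.

### Step 1: The instance

Let $C_1=1000$ and $C_2=12C_1(C_1+2)$. Let $Q\in(P/4,P/2]$ be six times a power of two. Put $z_i=(1-C_2/Q)^i$, and let $K$ be the largest index with $z_K\ge4/\Lambda$. For large $P$,
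$$4\le\frac{Q\ln\Lambda}{4C_2}-1\le K\le P\Lambda .$$
Define
$$\lambda=(P\Lambda)^{-3},\quad\delta=\frac1{4\Lambda},\quad N_i=2^i\lambda^{-3},\quad\phi_i=\frac{Qz_i}{N_i},\quad\rho=\frac{z_K}{4N_K},\quad\kappa_i=2+\frac{z_i}2 .$$
For large $P$ these satisfy
$$K\phi_1\le\lambda^2,\quad4\sum_{i\ge1}\phi_i\le\lambda^2,\quad4\rho\le\phi_K,\quad128K\lambda\le\min\{\delta,z_K/Q\}. \tag{12}$$

The variables are placed as follows.

- $Q$ nodes hold one variable each, $v_1,\dots,v_Q$. Put $V=\sum_qv_q-1+\lambda$.
- One node holds a single variable $\omega$. Put $z=8\lambda\omega-1$.
- $Q/2$ nodes hold groups $G_1,\dots,G_K$, where $|G_i|=N_i$ and $G_i$ is on node $i\bmod Q/2$ of this set. Put $Y_i=\sum_{j\in G_i}w_j$.
- Any node left empty holds one zero column, whose weight stays zero.

Let $\psi(y)$ equal $0$ for $y\le0$, $y^2/(2\delta)$ for $0\le y\le\delta$, and $y-\delta/2$ for $y\ge\delta$. Define
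$$\begin{aligned}f={}&\frac12\Big(1-\sum_qv_q\Big)^2+\frac\delta K\sum_i\psi(Y_i-z)+\sum_i2\phi_i\kappa_i\,\psi\Big(\frac{Y_i-2z+z_i/2}{\kappa_i}\Big)\\&+\psi\Big(1-(1-8\lambda)\lambda\omega-\sum_i(\lambda+\phi_i)Y_i\Big)+\frac\rho2\sum_i\sum_{j\in G_i}(1+w_j)^2 .\end{aligned} \tag{13}$$
Start from $v_q=1/Q$, $z=1-\lambda/2$ and all group variables zero. Then $k_0=1$ and $V=\lambda$.

Call $\omega$ and the group variables the *working* variables. They do not interact with the $v_q$ in $F$.

Along working directions $d$ with at most one nonzero per group, the curvature of $f$ is at most $\|d\|^2$. Indeed, the second term of (13) contributes at most $(2/K+128\lambda^2)\|d\|^2$. The last three terms together contribute $O(\Lambda K\lambda^2)\|d\|^2$. Hence we may take $\underline h=1$ and $M=2$.

### Step 2: The initial gap

Let $c_0=\lambda-\lambda^2/2+1-\delta/2+\frac\rho2\sum_iN_i$. Direct substitution gives $F(w^0)=c_0+2\lambda\le2$. So $\|w^*\|_1\le2/\lambda$ for $w^*\in W^*$, and $R\le6/\lambda$.

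The part of $F$ involving the $v_q$ has minimum $\lambda-\lambda^2/2$. Applying $\psi(y)\ge y-\delta/2$ to the fourth term of (13) gives $F(w)\ge c_0-\phi_1\|w\|_1$ for all $w$. Therefore
$$E_0\le2\lambda+2\phi_1/\lambda\le3\lambda. \tag{14}$$

### Step 3: Invariants

Put $r_i=(Y_i-z)_+$ and $W=\max\{z+\lambda/2,Y_1,\dots,Y_K\}$. Initially $W=1$. We show by induction that
$$\text{all variables are nonnegative},\qquad W\text{ never increases},\qquad r_i\le\tfrac32K\lambda. \tag{15}$$
In particular, $\lambda/2\le W-z\le\frac32K\lambda$.

The $v_q$ stay equal to each other, and their part of $F$ is $V^2/2$ plus a constant. By (14) and monotonicity of $F$, we have $V^2\le6\lambda$. Since $v_q=(1-\lambda+V)/Q>|V|$, each local solution is $d_q=-V/2$ and keeps $v_q$ positive.

Under (15), the fourth term of (13) is in its linear range and $r_i\le\delta$. Let $\chi_i\in[0,1]$ be the value of $\psi'$ in the $i$th summand of the third term. The *slopes* $s_j=g_j+\lambda$ of the working variables are
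$$s_j=\frac{r_i}K+(2\chi_i-1)\phi_i+\rho(1+w_j)\quad(j\in G_i),\qquad s_\omega=8\lambda\Big(\lambda-\sum_i\frac{r_i}K-4\sum_i\phi_i\chi_i\Big). \tag{16}$$
All of them are at most $2\lambda$, that is, $g_j\le\lambda$. So no local solution is negative, and
$$a_j(h)=\max_{x\ge-w_j}\big(-s_jx-hx^2/2\big).$$
The local problems have curvature in $[1,2]$. Hence a selected working variable satisfies
$$-s_jd_j\ge d_j^2,\qquad|d_j|\le|s_j|,\qquad d_j\ge|s_j|/2\ \text{ if }s_j<0. \tag{17}$$

By (12), (16) and (17), in one iteration $z$ moves by at most $\lambda^2$, and $Y_i$ rises by at most $\phi_i\le\lambda^2$. Moreover:

- $z$ falls only if every $r_i<K\lambda$;
- $z$ rises only if some $r_i>\lambda-\lambda^2$;
- $Y_i$ rises only if $r_i<K\phi_i\le\lambda^2$.

By the last two statements, $W$ does not increase. By the first and last, $r_i$ can increase only from a value below $K\lambda$, and then by at most $2\lambda^2$. This proves (15).

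Consider the point with $V=0$, $z=0$ and all group variables zero. There $F\le c_0+\lambda+\sum_i\phi_i$. Under (15), $F(w^t)\ge c_0+\lambda(z^t+1)-\sum_i\phi_i$. Hence
$$E_t\ge\lambda(z^t-\lambda),\qquad\text{and in particular }E_0\ge\lambda/2. \tag{18}$$

### Step 4: The step size stays small

We claim that
$$3/Q\le\alpha^t\le C_1/Q\qquad\text{for all }t. \tag{19}$$
Let $b=-\sum_js_jd_j$, summed over the selected working variables. By (17), $b\ge\sum_jd_j^2$ over the same variables. A superscript $+$ marks the next iteration.

*First, $b^+\le15b$.* Let $A^\circ$ be the sum, over the working nodes, of the largest $a_j(1)$ in the node. For a selected $j$,
$$a_j(2)\le-s_jd_j\le2a_j(1).$$
The left inequality holds because $-s_jd_j$ is at least the decrease of the local objective. The right one follows from (17). Together with (F1) and the greedy rule, these give $A^\circ/4\le b\le2A^\circ$.

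With its slope held fixed, moving $w_j$ does not increase $a_j(1)$. If $s_j<0$, then $a_j(1)$ does not depend on $w_j$. If $s_j>0$, then $w_j$ does not rise, and $a_j(1)$ is nondecreasing in $w_j$.

Now take any one variable from each working node. By the curvature bound of Step 1 and Cauchy–Schwarz, the vector of changes in their slopes has norm at most $\sqrt b$. So (F2) gives $\sqrt{2A^{\circ+}}\le\sqrt{2A^\circ}+\sqrt b$. Therefore $b^+\le(\sqrt8+1)^2b\le15b$.

*Next, the line search.* For a trial step $\alpha$, put $\theta=\alpha Q/2$. The step sends $V$ to $(1-\theta)V$. It changes the working part of $F$ by an amount $\Gamma(\alpha)\in[-\alpha b,-\alpha b/2]$. Test (4) reads
$$\tfrac12\theta(\theta-2)V^2+\Gamma(\alpha)\le-\sigma(\theta V^2+\alpha b). \tag{20}$$
The value $\theta=3/2$ is in the backtracking sequence and passes the test. So the accepted step has $\theta\ge3/2$, which is the lower bound in (19). It also follows that $V$ never vanishes.

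We prove by induction that $QV^2\ge b/105$. Initially $b\le64\lambda^4+\sum_i\phi_i^2\le V^2$. Suppose the inequality holds now. By (20), the accepted step has
$$\theta\le2+4b/(QV^2)\le422,$$
which is the upper bound in (19). For large $P$ this step is at most $1/2$, so $2\alpha$ was tried and rejected. Rejection implies $2\theta^2V^2>(1-2\sigma)\alpha b$, that is, $Q\theta V^2>0.98\,b$. Since $(\theta-1)^2\ge\theta/6$ for $\theta\ge3/2$,
$$Q(V^+)^2\ge Q\theta V^2/6\ge b/7\ge b^+/105 .$$
This completes the induction and proves (19).

### Step 5: Groups stay balanced

The variables in a group have the same $h_j$, and their slopes increase strictly with $w_j$. So a variable that rises is a smallest member of its group, and a variable that falls is a largest member.

A rise is at most $\alpha\phi_i\le C_1z_i/N_i$. A fall keeps at least half the value. Both kinds of move therefore preserve the inequality $\max_{G_i}w_j\le2\min_{G_i}w_j+C_1z_i/N_i$. Thus, at all times,
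$$\max_{j\in G_i}w_j\le(2Y_i+C_1z_i)/N_i\le\lambda^2. \tag{21}$$

### Step 6: Each phase is long

Let $t_i$ be the first time at which $W\le z_i$, for $0\le i\le K$. These times are finite by Theorem 1, (15) and (18). We prove by induction that
$$t_{i+1}-t_i\ge6N_i\qquad(0\le i<K). \tag{22}$$

For $i=0$, the value $z$ must fall by at least $C_2/Q$. By (16), (17) and (19), it falls by at most $64C_1\lambda^3/Q$ per iteration. This gives (22).

Now let $i\ge1$ and assume $t_i-t_{i-1}\ge6N_{i-1}=3N_i$. Put $\bar z=z_i-2K\lambda$.

**Claim.** At time $t_i$, some $l\ge i$ has $Y_l\ge\bar z$.

For $t<t_i$ we have $z>z_i-\frac32K\lambda$. For $l\ge i$ it follows that
$$Y_l-2z+z_l/2\le3K\lambda-z_i/2<0,$$
so $\chi_l=0$. If also $Y_l\le z_i-\frac32K\lambda$, then $r_l=0$ and all slopes in $G_l$ lie in $[-\phi_l,-\phi_l/2]$. In that case $Y_l$ cannot fall. By (21), one iteration lowers $Y_l$ by at most $\lambda^2$ in any case. So once $Y_l\ge\bar z$, this remains true through time $t_i$.

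Suppose the claim fails. Then $Y_l<\bar z$ for all $l\ge i$ throughout $[t_{i-1},t_i]$. In each iteration $t\in[t_{i-1},t_i)$, the variables of $G_i$ have score at least $\phi_i^2/16$. Later groups on the same node have scores at most $\phi_l^2/2<\phi_i^2/16$. So this node selects either from $G_i$ or from an earlier group $G_l$, with $l\le i-Q/2$. We count the two kinds of iteration.

*Selections from $G_i$.* By (17) and (19), each raises $Y_i$ by at least $(3/Q)(\phi_i/4)=3z_i/(4N_i)$. Hence there are at most $4N_i/3$ of them.

*Selections from an earlier $G_l$.* Throughout the interval,
$$z\le W\le z_{i-1}\le e^{-C_2/4}z_l\le z_l/8 .$$
So $(Y_l-2z+z_l/2)/\kappa_l\ge z_l/10\ge\delta$, and $\chi_l=1$. All slopes in $G_l$ are then at least $\phi_l$. By (21), its variables are at most $(2+C_1)z_l/N_l\le\phi_l/2$. The local solution for a selected variable is therefore zero, and the variable is multiplied by $1-\alpha\le1-3/Q$.

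A selected $w_j$ has score at least $\phi_i^2/16$ and is a largest member of $G_l$. There are two cases.

- If $r_l>0$, then $w_j\ge Y_l/N_l\ge z_i/(2N_l)$.
- If $r_l=0$, its score is at most $2\phi_lw_j$, so $w_j\ge\phi_i^2/(32\phi_l)$.

Since $1-C_2/Q\ge1/2$, in both cases $w_j\ge16^{-(i-l)}\phi_l/(32Q)$. Each variable of $G_l$ is thus selected at most
$$1+\frac Q3\ln\big(16Q\cdot16^{\,i-l}\big)\le2Q(i-l)$$
times in the interval. For large $P$, all earlier groups together account for at most $N_i\sum_{j\ge Q/2}2Qj\,2^{-j}\le N_i$ iterations.

Hence $t_i-t_{i-1}\le7N_i/3<3N_i$. This contradiction proves the claim.

Take $l$ as in the claim. From time $t_i$ on we have $Y_l\le z_i$. By (19) and (21), $Y_l$ falls by at most $C_1(C_1+2)z_i/(QN_i)$ per iteration. By time $t_{i+1}$ it must have fallen by at least $\bar z-z_{i+1}\ge C_2z_i/(2Q)$. This takes at least $6N_i$ iterations, which proves (22).

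### Step 7: Conclusion

For $t<t_K$, (14), (15) and (18) give
$$E_t>\lambda(4/\Lambda-2K\lambda)>3\lambda/\Lambda\ge\varepsilon .$$
Hence $T(\varepsilon)\ge t_K\ge3\cdot2^K\lambda^{-3}$.

Since $R\le6/\lambda$ and $\varepsilon\ge\lambda/(2\Lambda)$, we have $D(\varepsilon)\le300\Lambda\lambda^{-3}\le(P\Lambda)^{10}$. Therefore
$$T(\varepsilon)\ge D(\varepsilon)\,2^K/(100\Lambda)\ge D(\varepsilon)\,\Lambda^{cP}$$
for an absolute constant $c>0$ and large $P$.

It remains to put (13) in the form (1). Take $\ell(y;1)=\psi(1-y)$ and $\ell(y;-1)=(1+y)^2/2$. After substituting $z=8\lambda\omega-1$, each summand of (13) is a positive rational multiple of one of these losses at a linear form in $w$. Let $\Omega$ be the sum of the multipliers. Then $f/\Omega$ is an average over suitably repeated examples.

For a given $\mu=\nu>0$, use the objective $F(\sqrt{\Omega\mu}\,\tilde w)/\Omega$. It has the form (1), and its curvatures are those above multiplied by $\mu$. The iterates correspond exactly, and $T(\varepsilon)$, $D(\varepsilon)$ and $E_0/\varepsilon$ are unchanged. ∎

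## Appendix C. Proof of Theorem 3

Both kinds of step decrease $F$, and pruning never enlarges the support.

**(a)** Let $\delta_t\ge\gamma A$ be the decrease offered by the step of Algorithm 1. The droppable variables satisfy $\sum_j\pi_j\le k_t\Pi$. So (9) gives $E_t\le k_t\Pi+2R\sqrt{L\delta_t/\gamma}$, and hence
$$E_t\le2k_t\Pi+\frac{4LR^2}{\gamma E_t}\,\delta_t .$$
Let $\delta'_t=E_t-E_{t+1}$. If the offered step is taken, then $\delta'_t=\delta_t\ge8\Pi$. Otherwise $\delta'_t\ge\Pi/2>\delta_t/16$. Thus
$$E_t\le\Big(\frac{k_t}4+\frac{4LR^2}{\gamma E_t}\Big)\delta'_t\quad\text{for non-pruning steps},\qquad E_t\le\Big(4k_t+\frac{64LR^2}{\gamma E_t}\Big)\delta'_t\quad\text{for all steps}. \tag{23}$$

Let $e_i=2^{-i}E_0$ and $Z_i=LR^2/(\gamma e_i)$. Stage $i$ consists of the iterations with $E_t\in(e_i/2,e_i]$. Let $\bar k_i$ be $k_0$ plus the number of non-pruning steps in stages $0,\dots,i$, with $\bar k_{-1}=k_0$. Then $k_t\le\bar k_i$ during stage $i$.

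All but the last iteration of stage $i$ together lower $F$ by less than $e_i/2$. By (23), the stage has at most $1+4\bar k_i+128Z_i$ iterations, and
$$\bar k_i-\bar k_{i-1}\le1+\bar k_i/4+8Z_i .$$
So $\bar k_i\le\frac43(\bar k_{i-1}+1+8Z_i)$. Since $Z_i$ doubles with $i$,
$$\bar k_i=O\big((k_0+1)(4/3)^i+Z_i\big).$$
Summing over the stages with $e_i>\varepsilon$, and using $4/3<\sqrt2$, gives
$$T(\varepsilon)=O\Big(\frac{LR^2}{\gamma\varepsilon}+(k_0+1)\sqrt{E_0/\varepsilon}\Big).$$

This proves (a) if $k_0\ge1$. If $k_0=0$, then (8) and $\gamma A\le E_0$ give $E_0\le4LR^2/\gamma$. In that case the first term absorbs the second.

**(b)** At a non-pruning step, each node has at most $\tau$ droppable variables. So (9) gives $E_t\le A+2R(w^t)\sqrt{LA}$. With quadratic growth,
$$E_t\le\big(2+4LR(w^t)^2/E_t\big)A\le(2+8L/\vartheta)A .$$
By Lemma 1, such a step multiplies the gap by at most $1-\gamma/(2+8L/\vartheta)$. Hence at most
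$$N=\big\lceil\gamma^{-1}(2+8L/\vartheta)\ln(E_0/\varepsilon)\big\rceil$$
non-pruning steps occur before time $T(\varepsilon)$.

Initially there are at most $P\tau k_0$ nonzeros, and each non-pruning step adds at most $P\tau$. Each pruning step removes at least $\tau$. There are therefore at most $P(k_0+N)$ pruning steps, and $T(\varepsilon)\le Pk_0+(P+1)N$. ∎
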